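# A Convergence Theorem without Bounded Iterates for a Modified Projected-Search Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Gill and Zhang for their projected-search interior-point method assumes that the iterates are bounded. We modify the method and prove a theorem whose only hypothesis is that the problem functions are continuously differentiable. Each run has one of four outcomes. In the first two, it has a limit point that is, respectively, a complementary approximate KKT point or an infeasible stationary point. In the third, its limit points include an unbounded sequence of exactly feasible points with strictly decreasing objective. In the fourth, they include an unbounded sequence of infeasible points with nonincreasing constraint violation. For convex problems the outcome is determined by the problem alone. In particular, every solvable continuously differentiable convex program has a solution among the limit points, even if its solution set is unbounded and its duality gap is infinite. The method revisits an unbounded number of search radii. We show that no method using local information can track the optimal value of every solvable smooth convex program with a bounded number of candidates.

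**Keywords:** Nonlinearly constrained optimization, interior-point methods, shifted penalty and barrier methods, projected search, unbounded iterates, duality gap.

## 1 Introduction

We study the global behavior of shifted primal-dual methods for the problem

$$
\underset{x\in\mathbb R^n,\ s\in\mathbb R^m}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0, \tag{NIPs}
$$

which is the slack form of minimizing $f$ subject to $c(x)\ge0$. No constraint qualification is imposed, so equalities may be included as pairs of inequalities.

Gill and Zhang [1, Theorem 5.2] show that their projected-search method has a limit point that is either a complementary approximate Karush–Kuhn–Tucker (CAKKT) point or an infeasible stationary point. They assume that $f$ and $c$ are twice differentiable, that the approximate Hessians of the merit function are bounded and uniformly positive definite, and that the iterates are bounded.

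The last assumption supplies the limit point, but descent on the merit function gives no reason to expect it. Consider the following smooth form of a classical duality-gap example:

$$
\underset{x\in\mathbb R^2}{\text{minimize}}\ \ x_2\quad\text{subject to}\quad -(\|x\|-x_1)^3\ge0. \tag{1}
$$

This problem is convex, and every point of its feasible ray $\{x_1\ge0,\ x_2=0\}$ is a solution. Along $x=(t^3,-t)$, $t\to\infty$, the constraint violation tends to zero and the objective tends to $-\infty$. The merit function of [1] is therefore unbounded below for every choice of its parameters.

We keep the merit function, search direction and projection of [1]. We add a term that confines $x$ to a ball, use one parameter for both the penalty and the barrier, make the line search monotone, and replace the outer iteration. For this modified method and continuously differentiable $f$ and $c$, we prove the following.

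- **General problems (Theorem 5.1).** Either a strengthened form of the conclusion of [1, Theorem 5.2] holds, or the limit points exhibit an escape to infinity. If the method approaches feasibility in a bounded region, the escaping points are *exactly* feasible and their objective values strictly decrease. With an optional limit on the step length, consecutive escaping points are joined by connected feasible sets.
- **Convex problems (Theorem 6.1).** The four alternatives of the theorem correspond exactly to four types of convex problem. If the problem has a solution, one is found as a limit point. The same holds for the least-violation problem when the constraints are inconsistent.

Theorem 6.2 shows that the second result cannot be improved to convergence of one sequence, or of one among finitely many sequences.

Most convergence theory for related methods describes a limit point once one is given. Andreani et al. [5, 6] obtain strong sequential optimality conditions for augmented Lagrangian methods. In particular, the primal-dual method of [5] attains a positive CAKKT condition without a Łojasiewicz inequality. Andreani, Haeser, Prado and Secchin [7] obtain KKT points under a local error bound. Birgin, Martínez and Prudente [8] show that infeasible limit points retain an optimality property for the objective. These properties are not new here. The contribution is a theorem on the *existence* of limit points that have them.

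The closest interior-point result we know that does not assume bounded iterates is due to Hinder and Ye [9]. Their method terminates with a certificate of approximate optimality, of approximate infeasibility, or of a very large point in a *relaxed* feasible set. The last certificate does not distinguish (1) from a problem with no solution. For convex problems, the proximal method of multipliers converges when a KKT pair exists [10]. Andrews, Carpentier and Taylor [11] obtain convergence to solutions of the closest feasible problem when the problem functions have no common recession direction. Problem (1) satisfies neither condition.

Section 2 recalls the relevant optimality conditions. Sections 3 and 4 treat the merit function and its minimization. Section 5 contains the outer algorithm and the main theorem, and Section 6 treats convex problems.

### 1.1 Notation and terminology

The two-norm is $\|\cdot\|$, the vector of ones is $e$, and $a\cdot b$ is the componentwise product. The Jacobian of $c$ is $J$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The constraint violation is $\theta(x)=\|c^-(x)\|$, and the feasible set is $\mathcal F=\{x:\theta(x)=0\}$. The following is assumed throughout.

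**Assumption 1.1.** *The functions $f$ and $c$ are continuously differentiable on $\mathbb R^n$.*

## 2 Background

A feasible $x^*$ is a *CAKKT point* (Andreani, Martínez and Svaiter [3]) if there are $x_k\to x^*$ and $u_k\ge0$ with

$$
\nabla f(x_k)-J(x_k)^Tu_k\to0\quad\text{and}\quad u_k\cdot c(x_k)\to0. \tag{2}
$$

It is an *AKKT point* if the second limit is weakened to $[u_k]_i\to0$ whenever $c_i(x^*)>0$. A CAKKT point at which CAKKT-regularity holds is a KKT point [4, Theorem 4.3].

With $s_k=c^+(x_k)$, condition (2) gives both $u_k\cdot s_k\to0$ and $u_k\cdot(c(x_k)-s_k)\to0$. This is the CAKKT condition of [3] for (NIPs). Definition 5.1 of [1] asks only for the first of these two limits, which every AKKT point satisfies with $s_k=c(x^*)$. We establish the full condition (2).

A point $x^*$ is an *infeasible stationary point* if $\theta(x^*)>0$ and $J(x^*)^Tc^-(x^*)=0$. With $s^*=c^+(x^*)$, this is Definition 5.2 of [1].

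The method of [1] extends that of Gill, Kungurtsev and Robinson [2]. Its variables are $v=(x,s,y,w)$, where $y$ and $w$ are multipliers for $c(x)-s=0$ and $s\ge0$. Its merit function depends on estimates $s^E$, $y^E$, $w^E$ and on penalty and barrier parameters. We give both parameters the value $\mu\in(0,1]$. The estimates may be chosen in any way that satisfies

$$
0\le s^E\le Ee,\qquad 0\le w^E\le Ee,\qquad \|y^E\|_\infty\le E, \tag{3}
$$

where $E$ is a fixed constant.

## 3 A Confined Primal-Dual Penalty-Barrier Function

Fix a starting point $x_0$ and $R>0$. For $j\ge1$, let $\mathcal B_j$ be the closed ball with center $x_0$ and radius $R_j=2^jR$. We call $j$ the *level*. Define

$$
r_j(x)=\omega\big(\|x-x_0\|^2/R_j^2\big),\qquad
\omega(t)=\begin{cases}\max(t-1,0)^3/(4-t),&t<4,\\ +\infty,&t\ge4.\end{cases}
$$

On $\operatorname{int}\mathcal B_{j+1}$ we have $\nabla r_j(x)=\lambda_j(x)(x-x_0)$ with $\lambda_j$ continuous. Both $r_j$ and $\lambda_j$ vanish on $\mathcal B_j$ and are positive on the rest of $\operatorname{int}\mathcal B_{j+1}$.

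Put $K_i=s_i^E+w_i^E+\mu$ and $\bar K=2E+1$, so that $\mu\le K_i\le\bar K$. Let $\kappa_i=\mu K_i$ and

$$
h_i(t)=t-\kappa_i-\kappa_i\ln(t/\kappa_i)\ge0.
$$

The merit function at level $j$ is

$$
\begin{aligned}
M_j(v)={}&f(x)+r_j(x)+\frac1{2\mu}\|c(x)-s-\mu y^E\|^2+\frac1{2\mu}\|c(x)-s+\mu(y-y^E)\|^2\\
&+\sum_{i=1}^m h_i\big((s_i+\mu)(w_i+\mu)\big)+\sum_{i=1}^m h_i\big(\mu(s_i+\mu)\big).
\end{aligned} \tag{4}
$$

Its domain is $\mathcal D_j=\{v:x\in\operatorname{int}\mathcal B_{j+1},\ s>-\mu e,\ w>-\mu e\}$, and it equals $+\infty$ elsewhere. Expanding the terms shows that $M_j-r_j$ differs from the function (6) of [1] by a constant. The associated path-following residual is

$$
F_j(v)=\begin{pmatrix}\nabla f(x)+\nabla r_j(x)-J(x)^Ty\\ y-w\\ c(x)-s+\mu(y-y^E)\\ (s+\mu e)\cdot(w+\mu e)-\kappa\end{pmatrix}.
$$

If $\nabla M_j(v)=0$, then $F_j(v)=0$. Indeed, the derivatives in $y$ and $w$ give the last two blocks, and the derivatives in $s$ and $x$ then reduce to the second and first.

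For $z\in\operatorname{int}\mathcal B_{j+1}$, let $v(z)\in\mathcal D_j$ be the point with

$$
x=z,\qquad s=c^+(z),\qquad y=y^E+c^-(z)/\mu,\qquad w_i=\kappa_i/(s_i+\mu)-\mu.
$$

Below, $C$ denotes a constant depending only on $E$ and $m$. A constant $C_j$ may also depend on the problem and on $\mathcal B_{j+1}$, but not on $\mu$ or the estimates.

**Lemma 3.1.** *Let $z\in\operatorname{int}\mathcal B_{j+1}$ and $M_j(v)\le M_j(v(z))$. Then*

$$
f(x)+r_j(x)+\frac{\theta(x)^2}{4\mu}\le f(z)+r_j(z)+\frac{3\theta(z)^2}{4\mu}+C_j\sqrt\mu. \tag{5}
$$

*If $z\in\mathcal B_j$, then also*

$$
\theta(x)^2\le\theta(z)^2+C_j\mu. \tag{6}
$$

*Proof.* Let $\gamma=\sqrt m\,(E+1)$. Since $s>-\mu e$, the $i$th component of $c(x)-s-\mu y^E$ is at most $c_i(x)+\mu(E+1)$. The norm of this vector is therefore at least $\max(\theta(x)-\gamma\mu,0)$. Hence

$$
M_j(v)\ge f(x)+r_j(x)+\theta(x)^2/(2\mu)-\gamma\theta(x).
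$$

At $v(z)$, the first norm in (4) is at most $\theta(z)+\gamma\mu$, while the second norm and the first sum vanish. With $a_i=c_i^+(z)+\mu$, the terms of the last sum satisfy

$$
h_i(\mu a_i)=\mu\big(a_i-K_i+K_i\ln(K_i/a_i)\big)\le\mu\big(c_i^+(z)+\bar K\ln(\bar K/\mu)\big).
$$

As $c$ is bounded on $\mathcal B_{j+1}$, it follows that

$$
f(x)+r_j(x)+\frac{\theta(x)^2}{2\mu}\le f(z)+r_j(z)+\frac{\theta(z)^2}{2\mu}+\gamma\big(\theta(x)+\theta(z)\big)+C_j\sqrt\mu.
$$

The inequality $\gamma\theta\le\theta^2/(4\mu)+\gamma^2\mu$ now gives (5). For (6), multiply by $2\mu$ and use $r_j(z)=0$, $r_j(x)\ge0$, and the boundedness of $f$ and $\theta$ on $\mathcal B_{j+1}$. ∎

**Lemma 3.2.** *Let $v\in\mathcal D_j$ satisfy $\|F_j(v)\|_\infty\le\mu$, and put $u=y^+$. Then*

$$
\|u-c^-(x)/\mu\|\le C,\qquad u^Tc^+(x)\le C\mu,\qquad \|\nabla f(x)+\nabla r_j(x)-J(x)^Tu\|\le C_j\mu. \tag{7}
$$

*Proof.* Fix a component and omit its index. Let $a=s+\mu>0$ and $b=w+\mu>0$. The last three blocks of $F_j$ give

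$$
-2\mu<y\le b,\qquad a/\mu=c/\mu+y+\zeta\ \text{ with }|\zeta|\le E+2,\qquad ab\le\mu(\bar K+1).
$$

From $a>0$ we obtain $u\ge c^-/\mu-(E+2)$. If $y\ge1$, then $b\ge1$ and $a/\mu\le\bar K+1$, so $u\le c^-/\mu+\bar K+E+3$. If $y<1$, then $u<1$. This proves the first bound.

If $y>0$, then

$$
yc=ya-\mu y(y+\zeta)\le\mu(\bar K+1)+\mu\zeta^2/4,
$$

which proves the second. The third follows from the first block of $F_j$, the bound $|u-y|\le2\mu$, and the boundedness of $J$ on $\mathcal B_{j+1}$. ∎

## 4 Minimizing the Confined Merit Function

### 4.1 The algorithm

As in [1], the search direction solves $H^M\Delta v=-\nabla M_j(v)$, where

$$
H^M=\begin{pmatrix}\widehat H+2J^TD_P^{-1}J&-2J^TD_P^{-1}&J^T&0\\-2D_P^{-1}J&2(D_P^{-1}+D_B^{-1})&-I&I\\J&-I&D_P&0\\0&I&0&D_B\end{pmatrix},
$$

$D_P=\mu I$ and $D_B=\operatorname{diag}\big((s_i+\mu)/(w_i+\mu)\big)$. Within one minimization, the symmetric matrices $\widehat H$ are chosen to be bounded and to satisfy

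$$
\widehat H+J^T(D_P+D_B)^{-1}J\succeq\epsilon I \tag{8}
$$

for some $\epsilon>0$. The bound and $\epsilon$ may change arbitrarily between minimizations. This rule can always be met, for example by $\widehat H=I$. For twice continuously differentiable data, one may use the Hessian of $f+r_j-y^Tc$ plus the least nonnegative multiple of $I$ that gives (8). These matrices are bounded by the compactness shown below.

Fix $\sigma,\eta,\gamma_A\in(0,1)$. Let $\Omega(v)$ be the set of points $(x',s',y',w')$ with

$$
s'\ge\min\big(s-\sigma(s+\mu e),0\big),\qquad w'\ge\min\big(w-\sigma(w+\mu e),0\big).
$$

The step satisfies the quasi-Armijo condition of [1, 12]:

$$
M_j\big(\operatorname{proj}_{\Omega(v)}(v+\alpha\Delta v)\big)\le M_j(v)+\eta\alpha\nabla M_j(v)^T\Delta v. \tag{9}
$$

**Algorithm 1.** Minimizing $M_j$ with tolerance $\tau\in(0,1]$ and reference point $z\in\operatorname{int}\mathcal B_{j+1}$.

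```
1  procedure minimize(j, μ, τ, z)
2     Choose estimates satisfying (3), and v with M_j(v) ≤ M_j(v(z));
3     while ‖F_j(v)‖_∞ > μτ do
4        Compute Δv and set α ← 1;
5        while (9) fails do α ← γ_A α;
6        v ← proj_{Ω(v)}(v + αΔv);
7     return (x, y⁺);
```

Step 2 permits any warm start that passes the merit comparison. In the optional *short-step mode*, Step 2 takes $v=v(z)$, and Step 4 takes the largest $\alpha\le1$ with $\alpha\|\Delta x\|\le\tau$. This mode is needed only for statements about connected sets.

### 4.2 Convergence analysis

**Theorem 4.1.** *Algorithm 1 terminates. All its iterates satisfy the conclusions of Lemma 3.1, and the returned pair satisfies (7).*

*Proof.* Let $\mathcal L$ be the set on which $M_j$ is at most its initial value. Every term of (4) other than $f$ is nonnegative, and $f$ is bounded on $\mathcal B_{j+1}$. Thus every term is bounded on $\mathcal L$.

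The bound on $r_j$ confines $x$ to a compact subset of $\operatorname{int}\mathcal B_{j+1}$. Since $h_i$ tends to infinity at $0$ and at $\infty$, the last sum confines each $s_i+\mu$ to a compact subset of $(0,\infty)$. The first sum then does the same for $w_i+\mu$, and the second norm bounds $y$. So $\mathcal L$ is a compact subset of $\mathcal D_j$.

For $d=(d_x,d_s,d_y,d_w)$, put $q=Jd_x-d_s$ and write $\|a\|_D^2=a^TDa$. Then

$$
d^TH^Md=d_x^T\widehat Hd_x+\|q\|^2_{D_P^{-1}}+\|d_s\|^2_{D_B^{-1}}+\|q+D_Pd_y\|^2_{D_P^{-1}}+\|d_s+D_Bd_w\|^2_{D_B^{-1}}.
$$

The second and third terms have minimum $d_x^TJ^T(D_P+D_B)^{-1}Jd_x$ over $d_s$, so (8) makes $H^M$ positive definite. On $\mathcal L$, the triples $(\widehat H,J,D_B)$ lie in a compact set on which (8) holds and $D_B$ is positive definite. The eigenvalues of $H^M$ therefore lie in a compact subset of $(0,\infty)$.

On the compact set $\{v\in\mathcal L:\|F_j(v)\|_\infty\ge\mu\tau\}$, the gradient of $M_j$ does not vanish. On this set, $\Delta v$ is thus bounded and $\nabla M_j^T\Delta v\le-\delta$ for some $\delta>0$. Moreover, $\Omega(v)$ contains a ball about $v$ of fixed radius, and $\nabla M_j$ is uniformly continuous near $\mathcal L$. Hence there is $\bar\alpha>0$ such that the projection is inactive and (9) holds for all $\alpha\le\bar\alpha$.

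The accepted steps are consequently bounded away from zero, and each reduces $M_j$ by a fixed amount. As $M_j$ is bounded below, the algorithm terminates. The remaining claims follow from the monotonicity of $M_j$ and the stopping test. ∎

## 5 Solving the Problem without a Bound on the Iterates

### 5.1 The algorithm

Algorithm 2 runs in *cycles*. A cycle visits the levels $j=1,\dots,p$ in order, where $4^{-p}$ is the smallest value of $\mu$ currently allowed. Two tasks are performed at each level.

The first is a minimization with $\mu=4^{-p}$. Its result is an *M-iterate* if the gradient of the Lagrangian of the original problem, without $r_j$, is small.

The second seeks complementarity. Starting from a nearly feasible point, it *increases* $\mu=4^{-l}$ until $\theta^2/\mu\le1/l$. Its result is an *O-iterate* if

$$
\chi(x,u,\mu)=\|\nabla f(x)-J(x)^Tu\|+u^Tc^+(x)+\theta(x)^2/\mu
$$

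is small. The two names are adapted from [1, 2]. Here each level has its own thresholds, and an O-iterate ends the cycle without changing $p$.

The *incumbent* of level $j$ is the point of least violation in $\mathcal B_j$ among $x_0$ and the points returned so far by Algorithm 1. Ties go to the earliest point. Comparison with a known feasible point is a device of Lu and Zhang [13], and the incumbent serves the same purpose when no feasible point is known.

**Algorithm 2.** A projected-search method with recurring levels.

```
 1  Set p ← 1, and χ_j^O ← 1/j, χ_j^M ← 1/j for all j ≥ 1;
 2  for k = 1, 2, ... do                                     [cycle k]
 3     x̂ ← x_0;  l ← 0;
 4     for j = 1, ..., p do
 5        (x̂, û) ← minimize(j, 4^(-p), 1/k, x̂);
 6        if ‖∇f(x̂) − J(x̂)ᵀû‖ ≤ χ_j^M then                   [M-iterate x̂]
              χ_j^M ← χ_j^M / 2;
 7        if l < j then                                      [restart]
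              z ← incumbent of level j;
              l ← largest integer in [1,p] with θ(z) ≤ 4^(-l), or 0 if none;
 8        while l ≥ j do
              (z, u) ← minimize(j, 4^(-l), 1/k, z);
              if 4^l θ(z)² ≤ 1/l then break else l ← l − 1;
 9        if l ≥ j and χ(z, u, 4^(-l)) ≤ χ_j^O then          [O-iterate z]
              χ_j^O ← χ_j^O / 2;  begin the next cycle, skipping Step 10;
10     p ← p + 1;
```

Points returned at level $j$ lie in $\operatorname{int}\mathcal B_{j+1}$, so every reference point is admissible. By Theorem 4.1, every cycle is finite.

### 5.2 Convergence analysis

Let $\mathcal O_j$ and $\mathcal M_j$ be the sets of cycles in which level $j$ produces an O-iterate and an M-iterate, respectively. The violation of the incumbent of level $j$ is nonincreasing during the run. Denote its limit by $\theta_j$, and note that $\theta_{j+1}\le\theta_j$.

**Definition 5.1.** Suppose that $x_k\to\bar x$, $u_k\ge0$, $\mu_k\in(0,1]$ and $\lambda_k\ge0$ satisfy

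$$
\nabla f(x_k)-J(x_k)^Tu_k+\lambda_k(x_k-x_0)\to0, \tag{10a}
$$

$$
u_k^Tc^+(x_k)\to0,\qquad \{u_k-c^-(x_k)/\mu_k\}\ \text{is bounded}, \tag{10b}
$$

$$
\theta(x_k)^2/\mu_k\to0\ \text{ if }\bar x\in\mathcal F,\qquad \mu_k\to0\ \text{ if }\bar x\notin\mathcal F. \tag{10c}
$$

The point $\bar x$ is *penalty-stationary* if this holds with all $\lambda_k=0$. It is *exceptional* if this holds with $\liminf\lambda_k>0$.

The first notion is in the spirit of the algorithm-based condition of [6]. The second says that $\bar x$ is stationary when held back by a ball constraint with a positive multiplier. Its name is borrowed from the exceptional families of complementarity theory [14]. The next lemma records consequences of the kinds found in [5, 7, 8].

**Lemma 5.1.** *Let $x^*$ be penalty-stationary.*

**(i)** *If $x^*$ is feasible, it is a CAKKT point. If also $\operatorname{dist}(x,\mathcal F)\le\beta\theta(x)$ near $x^*$ for some $\beta>0$, then $\{u_k\}$ is bounded and $x^*$ is a KKT point.*

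**(ii)** *If $x^*$ is infeasible, it is an infeasible stationary point. It is also an AKKT point for minimizing $f$ subject to $c(x)+c^-(x^*)\ge0$.*

*Proof.* (i) By (10b) and (10c),

$$
\|u_k\cdot c(x_k)\|_1=u_k^Tc^+(x_k)+\theta(x_k)^2/\mu_k+O(\theta(x_k))\to0,
$$

which gives (2). Now assume the error bound. For infeasible $x_k$, let $x_k'$ be a nearest feasible point. Expanding $c(x_k')$ about $x_k$ gives

$$
0\le c^-(x_k)^Tc(x_k')\le-\theta(x_k)^2+\beta\theta(x_k)\|J(x_k)^Tc^-(x_k)\|+o(\theta(x_k)^2).
$$

Thus $\theta(x_k)\le2\beta\|J(x_k)^Tc^-(x_k)\|$ for all large $k$. By (10a) and (10b), $J(x_k)^Tc^-(x_k)/\mu_k$ is bounded. Hence $\theta(x_k)/\mu_k$ and $u_k$ are bounded, and any limit point of $\{u_k\}$ is a KKT multiplier.

(ii) We have $\mu_ku_k\to c^-(x^*)$, so multiplying (10a) by $\mu_k$ gives $J(x^*)^Tc^-(x^*)=0$. The shifted constraints have value $c^+(x^*)$ at $x^*$, and (10b) gives $[u_k]_i\to0$ whenever $c_i^+(x^*)>0$. ∎

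**Lemma 5.2.** *Every limit point of the sequence of all O-iterates is feasible and penalty-stationary.*

*Proof.* For any $\delta>0$, only finitely many levels start with a threshold above $\delta$, and each O-iterate halves the threshold of its level. So $\chi\to0$ along the O-iterates. The remaining condition in (10b) follows from (7), in which $C$ does not depend on the level. ∎

**Lemma 5.3.** *If every $\mathcal O_j$ is finite, then $p\to\infty$. Moreover, for each $j$, all sufficiently late cycles execute level $j$ and fail its test in Step 9.*

*Proof.* If $p$ were eventually constant, every late cycle would give an O-iterate at one of finitely many levels, and some $\mathcal O_j$ would be infinite. The second claim follows because $\mathcal O_1\cup\dots\cup\mathcal O_j$ is finite. ∎

The next lemma shows that Step 8 achieves complementarity while $\mu$ is still small. Its proof is a discrete form of Struwe's monotonicity argument [15].

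**Lemma 5.4.** *Fix $j$. Suppose that, along an infinite set of cycles, Step 8 at level $j$ begins with values $(z',l')$ such that $l'\to\infty$. Let $(z,l)$ be the values at its end. Then $l\to\infty$. In all late cycles of the set, $4^l\theta(z)^2\le1/l$, and every iterate $x$ of Algorithm 1 within this step satisfies*

$$
f(x)+r_j(x)+\tfrac14\,4^l\theta(x)^2\le f(z')+1/l+2C_j2^{-l}. \tag{11}
$$

*Proof.* We may assume that $l'\ge j$. Then

$$
z'\in\mathcal B_j\quad\text{and}\quad4^{l'}\theta(z')^2\le1/l'.
$$

After a restart, this follows from $\theta(z')\le4^{-l'}$. Without a restart, it follows from the test that ended Step 8 at level $j-1$.

The calls in Step 8 use $\mu=4^{-i}$ for $i=l',l'-1,\dots,i_0$, where $i_0\ge j$. Let $z_i$ be the point returned by call $i$, and set

$$
t_i=4^i\theta(z_i)^2,\qquad W_i=f(z_i)+r_j(z_i)+t_i/4.
$$

By (5), $W_{l'}\le f(z')+1/l'+C_j2^{-l'}$. For $i_0\le i<l'$, the preceding test failed, so $t_{i+1}>1/(i+1)$. Also, (5) gives

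$$
W_i\le f(z_{i+1})+r_j(z_{i+1})+\tfrac3{16}t_{i+1}+C_j2^{-i}=W_{i+1}-\tfrac1{16}t_{i+1}+C_j2^{-i}.
$$

Summing these inequalities yields

$$
W_i\le f(z')+\frac1{l'}+2C_j2^{-i}-\frac1{16}\sum_{q=i+1}^{l'}\frac1q. \tag{12}
$$

Since $f$ is bounded on $\mathcal B_{j+1}$, the harmonic sum in (12) with $i=i_0$ is bounded independently of the cycle. As $l'\to\infty$, this forces $i_0\to\infty$. In late cycles $i_0>j$, so the loop ends by passing its test and $l=i_0$.

Inequality (5) holds for every iterate of call $i$, so (12) remains true with any such iterate in place of $z_i$. As $l\le i\le l'$, this gives (11). ∎

**Lemma 5.5.** *Let $P_k$ be finite sequences of points in a fixed compact set. Suppose that their first points tend to $a$, their last points tend to $b$, and the largest distance between consecutive points tends to zero. Then a subsequence of $\{P_k\}$ converges in the Hausdorff metric to a compact connected set containing $a$ and $b$.*

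*Proof.* A convergent subsequence exists by compactness of the Hausdorff metric space, and its limit contains $a$ and $b$. Suppose that the limit is the union of two nonempty compact sets at distance $3\delta>0$. For large $k$, the sequence $P_k$ lies in the union of their $\delta$-neighborhoods and meets both. It then has a step of length at least $\delta$, a contradiction. ∎

We say that two points are *joined in* a set if a compact connected subset of it contains both.

**Lemma 5.6.** *Suppose that every $\mathcal O_j$ is finite and $\theta_{j_0}=0$ for some $j_0$. Then there is $j_1$ such that the returned points have feasible exceptional limit points $\bar x_j\in\mathcal B_{j+1}\setminus\mathcal B_j$, $j\ge j_1$, with*

$$
f(\bar x_{j+1})<f(\bar x_j).
$$

*In short-step mode, $\bar x_j$ and $\bar x_{j+1}$ are joined in $\{x\in\mathcal F:f(x)\le f(\bar x_j)\}$. If $x_0$ is feasible, one may take $j_1=1$, and the two relations between consecutive points also hold for $j=0$, with $\bar x_0=x_0$.*

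*Proof.* By Lemma 5.3, each level is executed in all late cycles. Let $l'_{j,k}$ and $l_{j,k}$ be the values of $l$ at the beginning and end of Step 8 at level $j$ of cycle $k$.

We first find a level $j_1$ at which $l'_{j_1,k}$ is unbounded. If this holds at $j_0$, take $j_1=j_0$. Otherwise $l'_{j_0,k}\le L$ for some integer $L\ge j_0$. Since $l$ can increase only at a restart, every late cycle has a restart at one of the levels $j_0+1,\dots,L+1$. One of these levels, $j_1$, is restarted infinitely often. Because $\theta_{j_1}=0$ and $p\to\infty$, the values assigned to $l$ at those restarts tend to infinity. If $x_0$ is feasible, every cycle restarts at level 1 with $z=x_0$ and $l=p$, so $j_1=1$ will do.

Choose an infinite set $\mathcal K$ of cycles along which $l'_{j_1,k}\to\infty$. Lemma 5.4 gives $l_{j_1,k}\to\infty$ along $\mathcal K$. Late cycles of $\mathcal K$ therefore have no restart at level $j_1+1$, which inherits $z$ and $l$. By induction, the same holds at every level $j\ge j_1$. A diagonal argument lets us assume that, for every such $j$, the final point $z_{j,k}$ of Step 8 converges along $\mathcal K$ to some $\bar x_j\in\mathcal B_{j+1}$.

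Lemma 5.4 and (7) show that $\bar x_j$ is feasible and that (10a)–(10c) hold with weights $\lambda_j(z_{j,k})$. In particular, the last two terms of $\chi$ tend to zero. The test in Step 9 eventually fails against a constant positive threshold, so the first term of $\chi$ is bounded away from zero. By (7),

$$
\liminf_{k\in\mathcal K}\|\nabla r_j(z_{j,k})\|>0.
$$

Thus $\bar x_j$ is exceptional. It lies outside $\mathcal B_j$, because $\nabla r_j$ is continuous and vanishes on $\mathcal B_j$.

Now apply (11) at level $j+1$, where $z'=z_{j,k}$ in late cycles of $\mathcal K$ (or $z'=x_0$ if $j=0$ and $x_0$ is feasible). In the limit,

$$
f(\bar x_{j+1})+r_{j+1}(\bar x_{j+1})\le f(\bar x_j),
$$

and $r_{j+1}(\bar x_{j+1})>0$. This proves the strict decrease.

In short-step mode, the iterates of Step 8 at level $j+1$ lead from $z'$ to $z_{j+1,k}$ in steps of length at most $1/k$. By (11), all their limit points are feasible and have objective value at most $f(\bar x_j)$. Lemma 5.5 completes the proof. ∎

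**Lemma 5.7.** *Suppose that every $\mathcal O_j$ is finite and every $\theta_j$ is positive. Then every limit point of the M-iterates is infeasible and penalty-stationary.*

*If every $\mathcal M_j$ is also finite, the returned points have infeasible exceptional limit points $\bar x_j\in\mathcal B_{j+1}\setminus\mathcal B_j$, $j\ge1$. With $\bar x_0=x_0$, they satisfy $\theta(\bar x_{j+1})\le\theta(\bar x_j)$ for $j\ge0$. In short-step mode, $\bar x_j$ and $\bar x_{j+1}$ are joined in $\{x:\theta(x)\le\theta(\bar x_j)\}$.*

*Proof.* A feasible limit point of the returned points would lie in the interior of some $\mathcal B_j$ and would force $\theta_j=0$. So all their limit points are infeasible. As in Lemma 5.2, the thresholds met by successive M-iterates tend to zero. Since $4^{-p}\to0$, the first claim follows from (7).

Suppose that every $\mathcal M_j$ is finite. Choose a subsequence of cycles along which, for every $j$, the point $\hat x_{j,k}$ returned in Step 5 converges to some $\bar x_j$. By (7), conditions (10a)–(10c) hold with weights $\lambda_j(\hat x_{j,k})$. The test in Step 6 eventually fails against a constant threshold, so $\liminf\|\nabla r_j(\hat x_{j,k})\|>0$. Hence $\bar x_j$ is exceptional and lies outside $\mathcal B_j$.

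The call in Step 5 at level $j+1$ has reference point $\hat x_{j,k}\in\mathcal B_{j+1}$, where $\hat x_{0,k}=x_0$. By (6), every limit point of its iterates has violation at most $\theta(\bar x_j)$. This and Lemma 5.5 give the remaining claims. ∎

**Theorem 5.1.** *Let $f$ and $c$ be continuously differentiable, and run Algorithm 2 from any $x_0$. Exactly one of the following occurs.*

**(i)** *Some $\mathcal O_j$ is infinite. The O-iterates have limit points, and each is feasible, penalty-stationary and a CAKKT point. Such a point is a KKT point if either CAKKT-regularity or the local error bound of Lemma 5.1 holds there.*

**(ii)** *Every $\mathcal O_j$ is finite, every $\theta_j$ is positive, and some $\mathcal M_j$ is infinite. The M-iterates have limit points. Each such point $x^*$ is penalty-stationary, an infeasible stationary point, and an AKKT point for minimizing $f$ subject to $c(x)+c^-(x^*)\ge0$.*

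**(iii)** *Every $\mathcal O_j$ is finite and some $\theta_j$ is zero. For all large $j$, the returned points have a feasible exceptional limit point $\bar x_j\notin\mathcal B_j$, and $f(\bar x_{j+1})<f(\bar x_j)$.*

**(iv)** *Every $\mathcal O_j$ and $\mathcal M_j$ is finite and every $\theta_j$ is positive. For all $j\ge1$, the returned points have an infeasible exceptional limit point $\bar x_j\notin\mathcal B_j$, and $\theta(\bar x_{j+1})\le\theta(\bar x_j)\le\theta(x_0)$.*

*In short-step mode, $\bar x_j$ and $\bar x_{j+1}$ are joined in $\{x\in\mathcal F:f(x)\le f(\bar x_j)\}$ in case (iii), and in $\{x:\theta(x)\le\theta(\bar x_j)\}$ in case (iv).*

*Proof.* The opening conditions of the four cases are exclusive and exhaustive. The points of one level are bounded, so limit points exist in (i) and (ii). Case (i) follows from Lemmas 5.1 and 5.2 and [4, Theorem 4.3]. Case (ii) follows from Lemmas 5.1 and 5.7. The remaining claims are Lemmas 5.6 and 5.7. ∎

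**Corollary 5.1.** *In the setting of Theorem 5.1, the following hold.*

**(a)** *If the iterates $x$ are bounded, then (i) or (ii) occurs.*

**(b)** *If $\{x:\theta(x)\le\theta(x_0)\}$ is bounded, then (i) or (ii) occurs. In short-step mode, it suffices that each connected component of this set is bounded.*

**(c)** *If $x_0$ is feasible and $\{x\in\mathcal F:f(x)\le f(x_0)\}$ is bounded, then (i) occurs. In short-step mode, it suffices that the component containing $x_0$ is bounded.*

*Proof.* In cases (iii) and (iv), the points $\bar x_j$ form an unbounded set of limit points with $\theta(\bar x_j)\le\theta(x_0)$. In short-step mode, the union of the joining sets is connected and satisfies the same bound on $\theta$. This gives (a) and (b). If $x_0$ is feasible, then $\theta_1=0$, which excludes (ii) and (iv). The last statement of Lemma 5.6 then excludes (iii) under the hypothesis of (c). ∎

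Part (a) gives the conclusion of [1, Theorem 5.2] for the modified method. Parts (b) and (c) replace the hypothesis on the run by hypotheses on the problem. Part (c) places no growth condition on $f$ or $c$ outside the feasible set.

## 6 Convex Problems

In this section $f$ is convex and each $c_i$ is concave, so $\theta$ is convex. The *least-violation problem* is

$$
\text{minimize}\ \ f(x)\quad\text{subject to}\quad x\in\operatorname{argmin}\theta. \tag{LV}
$$

It coincides with the original problem when $\mathcal F\ne\emptyset$.

### 6.1 Identifying the four outcomes

**Lemma 6.1.** *Every penalty-stationary point solves (LV). If $\bar x$ is exceptional and $\|z-x_0\|<\|\bar x-x_0\|$, then either $\theta(\bar x)<\theta(z)$, or $\theta(\bar x)=\theta(z)$ and $f(\bar x)<f(z)$.*

*Proof.* Take sequences as in Definition 5.1. Let $Z=\mathbb R^n$ in the penalty-stationary case, and $Z=\{z:\|z-x_0\|<\|\bar x-x_0\|\}$ in the exceptional case. Only points $z\in Z$ with $\theta(z)\le\theta(\bar x)$ need be considered. Put

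$$
\sigma_k=\lambda_k(x_k-x_0)^T(x_k-z),\qquad d_k=c^-(z)-c^-(x_k).
$$

In the first case $\sigma_k=0$. In the second, $\liminf\sigma_k>0$ by the Cauchy–Schwarz inequality. The gradient inequality for the convex function $f-u_k^Tc$, together with (10a), (10b) and $-c(z)\le c^-(z)$, gives

$$
f(x_k)+\sigma_k\le f(z)+u_k^Td_k+o(1). \tag{13}
$$

If $\bar x$ is feasible, then so is $z$. Hence $u_k^Td_k\le0$, and (13) proves the claim.

If $\bar x$ is infeasible, then $\mu_k\to0$. Write $u_k=c^-(x_k)/\mu_k+b_k$ with $b_k$ bounded. We have

$$
2c^-(x_k)^Td_k=\theta(z)^2-\theta(x_k)^2-\|d_k\|^2,\qquad b_k^Td_k\le\frac{\|d_k\|^2}{2\mu_k}+\frac{\mu_k}2\|b_k\|^2.
$$

Substitution in (13) yields

$$
f(x_k)+\sigma_k\le f(z)+\frac{\theta(z)^2-\theta(x_k)^2}{2\mu_k}+o(1). \tag{14}
$$

If $\theta(z)<\theta(\bar x)$, the right-hand side tends to $-\infty$, which is impossible. Thus $\theta\ge\theta(\bar x)$ on the open set $Z$. If $\theta(z)=\theta(\bar x)$, then $z$ is a local, and hence global, minimizer of $\theta$. The fraction in (14) is then nonpositive, and $f(\bar x)+\liminf\sigma_k\le f(z)$. ∎

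**Theorem 6.1.** *For a continuously differentiable convex problem, the case of Theorem 5.1 that occurs is determined as follows.*

| Case | Occurs if and only if | Conclusion |
|---|---|---|
| (i) | The problem has a solution | The O-iterates have limit points, and all are solutions |
| (ii) | The problem is infeasible and (LV) has a solution | The M-iterates have limit points, and all solve (LV) |
| (iii) | The problem is feasible and has no solution | $\bar x_j\in\mathcal F$ and $f(\bar x_j)\downarrow\inf_{\mathcal F}f$ |
| (iv) | The problem is infeasible and (LV) has no solution | $\theta(\bar x_j)\downarrow\inf\theta$ |

*Proof.* In cases (i) and (ii), Lemma 6.1 shows that the limit points solve (LV). They are feasible in (i). In (ii) they minimize $\theta$ with a positive value, so the problem is infeasible.

In cases (iii) and (iv), fix any $z$. For all large $j$, Lemma 6.1 shows that $(\theta(\bar x_j),f(\bar x_j))$ is lexicographically smaller than $(\theta(z),f(z))$. Hence (LV) has no solution, and the stated limits hold. In (iii) the problem is feasible. In (iv) it is infeasible, since $\theta(z)\ge\theta(\bar x_j)>0$.

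Each case therefore implies the property in its row. The four properties are mutually exclusive and the four cases are exhaustive, so the converses follow. ∎

In particular, case (i) occurs for problem (1) from every starting point.

### 6.2 A bounded number of candidates is not enough

For a solvable convex problem, some level produces infinitely many O-iterates. These are bounded, and their objective values converge to the optimal value $f^*$. After cycle $k$, list the objective value of the latest O-iterate, if any, of each level $j\le L_k$. If $L_k\to\infty$, however slowly, the distance from $f^*$ to this list tends to zero. We now show that no method achieves this with lists of bounded length.

Let $\mathcal C$ be the class of solvable problems

$$
\underset{x\in\mathbb R^3}{\text{minimize}}\ \ x_2\quad\text{subject to}\quad g(x)\le0,
$$

with $g:\mathbb R^3\to\mathbb R$ convex and $C^\infty$. At step $k$, a *local method* announces a query point $q_k$ and a list $T_k$ of real numbers. These may depend on a random seed and on the germs of $g$ at $q_1,\dots,q_{k-1}$, and hence on derivatives of all orders. For each $g$ they are assumed to be measurable in the seed. The proof below uses a resisting oracle in the sense of Nemirovski and Yudin [16].

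**Theorem 6.2.** *Suppose that the lists of a local method have at most $L$ entries. For every $\epsilon\in(0,1)$, there is a problem in $\mathcal C$ such that*

$$
\Pr\big[\operatorname{dist}(f^*,T_k)\ge\tfrac12\big]\ge1-\epsilon\quad\text{for infinitely many }k.
$$

*Proof.* We first describe how to impose a linear inequality without changing $g$ on a given compact set of infeasible points. Let $\pi(t)=\int_0^te^{-1/\xi}\,d\xi$ for $t>0$, and $\pi(t)=0$ otherwise. This function is convex and $C^\infty$, with $0\le\pi'\le1$.

Suppose that $g\ge0$ is convex, $C^\infty$, and positive on a compact set $V$. For an affine function $A$, choose $\delta>0$ with $\delta A\le g$ on $V$, and define the *cut*

$$
\tilde g=g+a\,\pi(\delta A-g),\qquad 0<a\le1.
$$

The map $(t,t')\mapsto t+a\pi(t'-t)$ is convex and nondecreasing in $t$, so $\tilde g$ is convex. Moreover, $\tilde g\ge g$, $\tilde g=g$ on $V$, and

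$$
\{\tilde g=0\}=\{g=0\}\cap\{A\le0\}.
$$

Choose an integer $Q\ge2L/\epsilon$. Begin with $g_0(x)=\pi(-x_2)$ and $I_0=[0,1]$. At stage $k$, let $(q_k,T_k)$ be the $k$th announcement of the method when it is run on $g_{k-1}$. Make the following choices.

1. Choose a closed interval $I_k\subset I_{k-1}$ of positive length with $\Pr\big[[q_k]_3\in I_k\big]\le\epsilon2^{-k-2}$. This is possible because $I_{k-1}$ contains arbitrarily many disjoint closed intervals.
2. Choose a bounded open set $V_k$ whose closure misses the slab $\{x_3\in I_k\}$, with $\Pr[q_k\notin V_k]\le\epsilon2^{-k-1}$.
3. Choose $\nu_k\in\{0,\dots,Q\}$ with $\Pr[\operatorname{dist}(\nu_k,T_k)<\frac12]\le\epsilon/2$. This is possible because each entry of $T_k$ is at distance less than $\frac12$ from at most one integer.

Obtain $g_k$ from $g_{k-1}$ by three cuts that impose

$$
x_3\in I_k\quad\text{and}\quad x_1\ge k(\nu_k-x_2).
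$$

In these cuts take $V=\bar V_1\cup\dots\cup\bar V_{k-1}$, on which $g_{k-1}$ is positive. Take each $a$ so small that all derivatives of $g_k-g_{k-1}$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on the ball $\|x\|\le k$. Each $g_k$ defines a problem in $\mathcal C$, since its zero set is a nonempty polyhedron contained in $\{x_2\ge0\}$.

The functions $g_k$ increase to a convex $C^\infty$ function $g$ with zero set

$$
\Big\{x:\ x_2\ge0,\ \ x_3\in\bigcap_kI_k,\ \ x_1\ge k(\nu_k-x_2)\ \text{for all }k\Big\}.
$$

Let $\nu=\limsup\nu_k$. Infinitely many $\nu_k$ equal $\nu$, so no point with $x_2<\nu$ is feasible. Only finitely many exceed $\nu$, so a feasible point with $x_2=\nu$ exists. The problem defined by $g$ therefore belongs to $\mathcal C$ and has $f^*=\nu$.

With probability at least $1-\epsilon/2$, we have $q_i\in V_i$ for all $i$. The functions $g_i,g_{i+1},\dots$ and $g$ agree on $V_i$. On this event, induction on $k$ shows that the runs on $g_{k-1},g_k,\dots$ and on $g$ share their first $k$ announcements. The run on $g$ thus announces $(q_k,T_k)$ for every $k$. The result follows from the third choice at the infinitely many $k$ with $\nu_k=f^*$. ∎

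Consequently, for any finite collection of deterministic local methods, there is a problem in $\mathcal C$ on which none generates a bounded sequence whose limit points are all solutions. To see this, interleave their queries and list their latest objective values.

## 7 Conclusions

For a modified projected-search interior-point method, the assumption of bounded iterates can be replaced by an alternative that holds for all continuously differentiable problems. For convex problems the alternative is exact: a solution is obtained as a limit point if and only if one exists. By Theorem 6.2, any local method that tracks the optimal value of all such problems must keep an unbounded number of candidates.

The results concern Algorithm 2 above and not the unmodified method of [1]. They are asymptotic, and no complexity bound or numerical performance is claimed.
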